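# Explicit 0,1-Matrices With The Restricted Isometry Property In Every Lp Norm, 1 ≤ p < 2

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $1\le p<2$, $\varepsilon>0$ and $D>1$, we construct in deterministic polynomial time $0,1$-matrices with $n$ columns and $O(k(n/k)^{p-1+\varepsilon})$ rows that preserve the Lp norm of all $k$-sparse vectors up to distortion $D$. In particular, any constant compression ratio can be achieved at sparsity $\Omega(n)$, with a bounded number of 1's in each row and column. Explicit matrices of this kind were known only for $p$ below a constant $p_0<2$, and a theorem of Chandar rules them out at $p=2$. For $1<p<2$ and $k\ge\sqrt n$, we also show that every real matrix needs $\Omega(k(n/k)^{p-1})$ rows, so in this range the exponent $p-1$ is optimal.

## 1 Introduction

In compressive sensing [CT05, CRT06], one observes $Ax$ for an $m\times n$ matrix $A$ with $m<n$, and tries to reconstruct $x$. This can be done when $x$ is close to a *$k$-sparse* vector, meaning one with at most $k$ nonzero entries. For the reconstruction to withstand noise, $A$ should roughly preserve the lengths of sparse vectors. This requirement is the restricted isometry property (RIP), which we state for a general Lp norm.

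**Definition 1.** *Let $p\ge1$. A matrix $A$ satisfies $(k,D)$-$RIP_p$ if, for some $c>0$, every $k$-sparse vector $x$ obeys*
$$c\|Ax\|_p\le\|x\|_p\le cD\|Ax\|_p .$$

We regard the distortion $D$ as a constant. A construction is *explicit* if it runs in deterministic time polynomial in $n$.

For $p=2$, random matrices need only $O(k\log(n/k))$ rows, and explicit matrices are far behind. DeVore's $0,1$-matrices [DeV07] have about $k^2$ rows. Chandar [Cha08] showed that this is forced by their entries: a $0,1$-matrix satisfying $(k,D)$-$RIP_2$ has
$$m\ge\min\left\{\frac{k^2}{D^4},\frac n{D^2}\right\}.$$
When other entries are allowed, the quadratic barrier can be broken [BDFKK11], and [KM26] reaches $k=m^{2/3-o(1)}$.

For $p=1$ the situation is very different. Adjacency matrices of lossless expanders satisfy $RIP_1$ [BGIKS08]. The expanders of [CRVW02] therefore give explicit $0,1$-matrices that compress by any constant factor at sparsity $k=\Omega(n)$. The contrast between these two cases, already drawn in [Cha08], leads to our question: how far from $p=1$ towards $p=2$ can explicit $0,1$-matrices go, and at what cost in rows?

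Two earlier papers study the intermediate range. Allen-Zhu, Gelashvili and Razenshteyn [AGR15] showed that $k^p$ rows are necessary when $n$ is large enough compared with $k$, and that random $0,1$-matrices match this up to logarithmic factors. Their upper bound gives no compression once $k\ge n^{1/p}$.

The work closest to ours is that of Guruswami, Manohar and Mosheiff [GMM22]. They proved that random matrices with boundedly many nonzero entries in each row and column satisfy $RIP_p$ at linear sparsity, for every $p<2$. Their explicit construction, however, works only for $p$ below an absolute constant $p_0<2$. To cover all $p<2$, their argument would need expanders of left degree $d$ that lose only about a $1/d$ fraction of the best possible expansion, and we know of no explicit graphs that do this. Karnin [Kar11] constructed explicit well-spread subspaces for every $p<2$, but having such a kernel is weaker than $RIP_p$.

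Here we remove the threshold $p_0$. For every fixed $1\le p<2$ and $\varepsilon>0$, and all $k\le n$, we give explicit $0,1$-matrices satisfying $RIP_p$ with
$$m=O\left(k(n/k)^{p-1+\varepsilon}\right)$$
rows and any fixed distortion $D>1$. For $1<p<2$ and $k\ge\sqrt n$, we prove that no real matrix can improve on this by more than a factor $O((n/k)^\varepsilon)$. We also show that a simple iteration recovers signals from noisy measurements made with our matrices.

The construction combines spectral expanders with a constant-size object found by exhaustive search, as in [RVW02, CRVW02, CRTS23, Gol24]. In our setting, using each ingredient once, with independent choices, costs twice the optimal exponent and gives compression only for $p<3/2$. The new step is to interleave many rounds so that each choice is used twice: by the small object in one round, and by the expanders in the next. Reusing randomness across rounds is a familiar theme in the theory of extractors [NZ96]. The inequality we track is a form of extraction in Rényi divergence, a notion studied in [Agr19].

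## 2 Explicit $0,1$-Matrices Work For Every $p<2$

We begin with some definitions. Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $1_S$ is the indicator of a set $S$.

Our matrices will satisfy the RIP because, on sparse vectors, they behave as if their columns had disjoint supports.

**Definition 2.** *Fix $p\ge1$, and let $A$ be a $0,1$-matrix with exactly $d$ ones in each column. Then $A$ is $(k,\delta)$-isolating if, for every set $S$ of at most $k$ columns, there are pairwise disjoint sets of rows $R_i$, $i\in S$, such that $R_i$ lies in the support of column $i$ and*
$$\Big\|Az-\sum_{i\in S}z_i1_{R_i}\Big\|_p\le\delta d^{1/p}\|z\|_p$$
*for all $z$ supported on $S$.*

Suppose that $\delta<1/2$. Taking $z$ to be a standard basis vector shows that $|R_i|\ge(1-\delta)d$. The triangle inequality then gives, for all $k$-sparse $z$,
$$(1-2\delta)\|z\|_p\le d^{-1/p}\|Az\|_p\le(1+\delta)\|z\|_p.\tag{1}$$

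**Theorem 1.** *Fix $1\le p<2$, $\varepsilon>0$ and $D>1$. There are a constant $C$ and a deterministic algorithm that, given $1\le k\le n$, runs in time polynomial in $n$ and outputs an $m\times n$ $0,1$-matrix satisfying $(k,D)$-$RIP_p$ with*
$$m\le Ck(n/k)^{p-1+\varepsilon}.$$
*All columns have the same number $d\le C(n/k)^{p-1+\varepsilon}$ of ones, each row has at most $n/k$ ones, and the matrix is $(k,1/16)$-isolating.*

The matrix will be built from partitions of the set of columns. Fix an exponent $1<r\le2$, which will eventually be slightly larger than $p$, and put $\sigma=r-1$.

For a nonnegative function $f$ on a finite set $X$, let $\mu(f)$ be the average of $f$, and let $N(f)$ be the average of $f^r$. For a partition $P$ of $X$, let $Pf$ be the function obtained by replacing $f$ with its average on each cell. If every cell has $b$ elements, then for all $S\subseteq X$,
$$\sum_{c\in P}|S\cap c|^r=b^\sigma|X|\,N(P1_S).\tag{2}$$

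A *family with cell size $b$* is a list $(P_y)_{y\in Y}$ of partitions of $X$ into cells of exactly $b$ elements, with repetitions allowed. We call it *$(\alpha,\beta)$-smoothing* if, for all $f\ge0$ and uniformly random $y$,
$$\mathbb E_y\,N(P_yf)\le\alpha N(f)+\beta\mu(f)^r.$$

When $X$ is large and $\beta$ is bounded, testing the indicator of a point shows that $\alpha$ is at least about $b^{-\sigma}$. Testing the indicator of a cell, as in the single-row argument of [Cha08], shows that $\alpha$ is at least about $1/|Y|$. Our goal is to make both bounds nearly tight.

Families can be composed. Suppose that $(P_y)$ is $(\alpha,\beta)$-smoothing with cell size $b$, and that $(P'_{y'})$ is $(\alpha',\beta')$-smoothing on $[|X|/b]$. Number the cells of $P_y$ in order of their least elements, and merge them according to $P'_{y'}$. The cell sizes multiply, and so do the numbers of partitions. Applying the second inequality to the cell averages of $f$, whose mean is $\mu(f)$, shows that the result is $(\alpha\alpha',\alpha'\beta+\beta')$-smoothing. In particular, composing $j$ families that are $(\alpha,\beta)$-smoothing with $\alpha<1$ gives a family that is
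$$\left(\alpha^j,\ \frac{\beta}{1-\alpha}\right)\text{-smoothing}.\tag{3}$$

The proof of Theorem 1 uses four lemmas. The first makes $\alpha$ close to $1/|Y|$, at the price of large cells.

**Lemma 1.** *For every $\eta>0$, there are $\beta_0$ and a power of four $\Delta\ge2^{1/\sigma}$ with the following property. For every power of four $n\ge\Delta$, there is an explicit family of two partitions of $[n]$, with cell size $\Delta$, that is $(\frac{1+\eta}2,\beta_0)$-smoothing.*

*Proof.* Put $r'=r/\sigma$ and $\theta=\eta/3$. There is a constant $C_\theta$ such that, for all $u,v\ge0$,
$$(u+v)^{r'}\le(1+\theta)(u^{r'}+v^{r'})+C_\theta(uv)^{r'/2}.\tag{4}$$
Indeed, the first term suffices when one of $u,v$ is a small enough multiple of the other, and the second term suffices otherwise.

For every $h\ge1$, the Margulis–Gabber–Galil graph is an explicit 8-regular undirected multigraph on $h^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [HLW06, Theorem 8.2]. Choose an even integer $j$ so large that $\Delta=8^j\ge2^{1/\sigma}$ and $\lambda=(5\sqrt2/8)^j\le\theta/C_\theta$. The number $n/\Delta$ is a square, so we may take this graph on $n/\Delta$ vertices. Identify $[n]$ with its walks of length $j$. Let $P_1$ group the walks by their first vertex, and let $P_2$ group them by their last vertex.

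Given $f\ge0$, put $g_i=P_if$ and $T=N(g_1)+N(g_2)$. The eigenvalue bound gives
$$\mu(g_1^{r/2}g_2^{r/2})\le\mu(g_1^{r/2})\,\mu(g_2^{r/2})+\lambda\sqrt{N(g_1)N(g_2)}\le\mu(f)^r+\lambda T,$$
where the last step uses Jensen's inequality and $r\le2$.

Since $g_i$ is constant on the cells of $P_i$, we have $T=\mu\big(f\cdot(g_1^\sigma+g_2^\sigma)\big)$. By Hölder's inequality and (4),
$$T\le N(f)^{1/r}\Big((1+2\theta)T+C_\theta\mu(f)^r\Big)^{1/r'}.$$
If $C_\theta\mu(f)^r<\theta T$, this yields $T\le(1+3\theta)^\sigma N(f)\le(1+\eta)N(f)$. Otherwise, $T\le(C_\theta/\theta)\mu(f)^r$. The average over the two partitions is $T/2$, so we may take $\beta_0=C_\theta/(2\theta)$. □

The second lemma gives nearly optimal families that are not explicit. We will use it only on sets of constant size.

**Lemma 2.** *Let $b\le U$ be powers of four, and let $q\ge b^\sigma$ be an integer. There is a family of $q$ partitions of $[U]$, with cell size $b$, that is $(\Lambda b^{-\sigma},\Lambda)$-smoothing, where $\Lambda=160\log^3(2Uq)$.*

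*Proof.* Choose the partitions independently. Each one places the elements of $[U]$ in uniformly random order into $U$ slots, which are grouped into cells of $b$ slots. Put $\ell=20\log(2Uq)$, and call a cell *crowded* for a set $S$ if it contains at least $\ell$ elements of $S$.

We claim that, with positive probability, every $S$ with $|S|\le U/b$ satisfies
$$\sum_y\ \sum_{c\in P_y\text{ crowded}}|S\cap c|\le\ell|S|.\tag{5}$$
If (5) fails and its left side equals $h$, then both $|S|$ and the number of crowded cells are at most $h/\ell$. For a given $h$, there are at most $(2Uq)^{2h/\ell}=2^{h/10}$ ways to choose $S$ and the positions of these cells. Any $h$ given slots all receive elements of $S$ with probability at most $b^{-h}$. Thus $j\le h/\ell$ given cells receive at least $h$ elements of $S$ in total with probability at most
$$\binom{jb}{h}b^{-h}\le(e/\ell)^h.$$
The probability of failure is at most $\sum_{h\ge1}(2^{1/10}e/20)^h<1$, which proves the claim. Fix a family satisfying (5).

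For $f\ge0$, write $M(f)=(\mathbb E_yN(P_yf))^{1/r}$. This quantity is monotone, positively homogeneous and subadditive.

Let $S$ have density $\rho=|S|/U$, and suppose first that $\rho\le1/b$. Treating uncrowded and crowded cells separately, we get
$$\mathbb E_y\sum_{c\in P_y}|S\cap c|^r\le\ell^\sigma|S|+\frac{b^\sigma}{q}\ell|S|\le2\ell|S|.$$
By (2), $M(1_S)^r\le2\ell b^{-\sigma}\rho$. If instead $\rho>1/b$, split $S$ into at most $2\rho b$ sets of density at most $1/b$. Subadditivity gives $M(1_S)^r\le(2\rho b)^r\cdot2\ell b^{-r}\le8\ell\rho^r$. Hence every nonnegative multiple $g$ of an indicator satisfies
$$M(g)^r\le8\ell\big(b^{-\sigma}N(g)+\mu(g)^r\big).\tag{6}$$

Now let $f\ge0$ be arbitrary, and put $a=\mu(f)$. Since $f\le Ua$,
$$f\le a+\sum_{i=0}^{\log U-1}2^ia\,1_{\{f>2^ia\}}.$$
Each of the $1+\log U$ terms $g$ on the right has $N(g)\le N(f)$ and $\mu(g)\le\mu(f)$. So (6) and subadditivity give
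$$M(f)^r\le8\ell(1+\log U)^2\big(b^{-\sigma}N(f)+\mu(f)^r\big),$$
and the leading factor is at most $\Lambda$. □

The next lemma is the main step. It transfers the parameters of Lemma 2 to arbitrarily large sets.

**Lemma 3.** *For every $0<\gamma<\sigma$, there are constants $\beta$ and $n_0\ge1$, and a power of four $b>1$, with the following property. For every power of four $n\ge n_0$, there is an explicit family of at most $b^{\sigma+\gamma}$ partitions of $[n]$, with cell size $b$, that is $(b^{-\sigma+\gamma},\beta)$-smoothing.*

*Proof.* Choose $0<\eta\le1/2$ with $1+\eta\le2^{\gamma/2}$, and take $\Delta$ and $\beta_0$ from Lemma 1. Put $L=\lceil2/\gamma\rceil$. Let $t$ be a large integer, to be fixed at the end, and put $q=2^t$. Let $b_0$ be the largest power of four with $b_0^\sigma\le q$. Then
$$q/4\le b_0^\sigma\le q\qquad\text{and}\qquad b_0\le\Delta^t.$$
Set $b=b_0^L$ and $n_0=\Delta^{tL}$. Our family is indexed by sequences $(y_1,\dots,y_{L+1})$ with $y_i\in\{0,1\}^t$. To each sequence we attach two chains of partitions.

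*The coarse chain.* Compose $tL$ families from Lemma 1, using the successive bits of $y_1,\dots,y_L$ to choose one of the two partitions at each step. Let $G_i$ be the partition after $ti$ steps, so that $G_0$ consists of singletons. The partition $G_i$ has cell size $\Delta^{ti}$ and depends only on $y_1,\dots,y_i$. Also, $G_{i-1}$ refines $G_i$.

*The fine chain.* We define partitions $F_0,\dots,F_L$ such that $F_i$ has cell size $b_0^i$, refines $G_i$, and depends only on $y_1,\dots,y_{i+1}$. Let $F_0$ consist of singletons.

Suppose that $F_{i-1}$ has been defined. Each cell of $G_i$ is then a union of
$$U_i=\Delta^{ti}/b_0^{i-1}$$
cells of $F_{i-1}$, which we number in order of their least elements. Here $U_i$ is a power of four with $b_0\le U_i\le n_0$. Lemma 2 supplies a fixed family of $q$ partitions of $[U_i]$ with cell size $b_0$. Inside every cell of $G_i$, merge the cells of $F_{i-1}$ according to the member of this family indexed by $y_{i+1}$. The result is $F_i$.

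The family we output consists of the $q^{L+1}$ partitions $F_L$. To analyze it, fix $f\ge0$ and put
$$\phi_i=\mathbb E\,N(F_if),\qquad\omega_i=\mathbb E\,N(G_if).$$
By Lemma 1 and (3), and since $2^{-t}\le b_0^{-\sigma}$, we have for $1\le i\le L$
$$\omega_i\le2^{\gamma tL/2}\,b_0^{-\sigma i}N(f)+4\beta_0\mu(f)^r.\tag{7}$$

Next, condition on $y_1,\dots,y_i$. This fixes both $F_{i-1}$ and $G_i$, while $y_{i+1}$ remains uniform. Inside a cell of $G_i$, we can view $F_{i-1}f$ as a fixed function on $[U_i]$, whose mean is the value of $G_if$ on that cell. Apply Lemma 2 to this function, and then average over the cells and over $y_1,\dots,y_i$. With $\Lambda=160\log^3(2n_0q)$, we obtain
$$\phi_i\le\Lambda\big(b_0^{-\sigma}\phi_{i-1}+\omega_i\big).\tag{8}$$
The partitions $F_{i-1}$ and $G_i$ need not be independent, since they enter (8) through separate terms.

Starting from $\phi_0=N(f)$ and using (7) and (8), we find
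$$\phi_L\le\Lambda^L\Big(b^{-\sigma}N(f)+\sum_{i=1}^Lb_0^{-\sigma(L-i)}\omega_i\Big)\le(L+1)\Lambda^L2^{\gamma tL/2}\,b^{-\sigma}N(f)+4\beta_0L\Lambda^L\mu(f)^r.$$

It remains to choose $t$. The constants $L$ and $\Delta$ do not depend on $t$, so $\Lambda=O(t^3)$. On the other hand, $b^\gamma\ge b^{\sigma\gamma}\ge2^{\gamma(t-2)L}$, and $\gamma L\ge2$. For large enough $t$, we therefore have $b>1$,
$$(L+1)\Lambda^L2^{\gamma tL/2}\le b^\gamma,\qquad\text{and}\qquad q^{L+1}\le2^{t+2L}b^\sigma\le b^{\sigma+\gamma}.$$
Fix such a $t$ and put $\beta=4\beta_0L\Lambda^L$. The families taken from Lemma 2 have size independent of $n$, and can be found by searching exhaustively for (5). So the construction is explicit. □

The last lemma turns a rough bound at exponent $r$ into a nearly exact isometry at any smaller exponent. It does so by splitting the cells with low-degree polynomials, as in [DeV07].

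**Lemma 4.** *Fix $1\le p<r$ and $0<\delta<1/2$. Let $(P_y)_{y\in Y}$ be a family of partitions of $[n]$ with cell size $w$. Suppose that, for some $K\ge1$, every set $S$ with $|S|\le k$ satisfies*
$$\mathbb E_y\sum_{c\in P_y}|S\cap c|^r\le K|S|.\tag{9}$$
*Then, for some $Q=O(K^{p/(r-p)}\log(2w))$, there is a $(k,\delta)$-isolating matrix with $n$ columns and $|Y|Q^2n/w$ rows. It has $|Y|Q$ ones in each column and at most $w$ ones in each row, and it can be computed from the family in time polynomial in its size.*

*Proof.* Put
$$W=\left\lceil\left(\frac{K(2/\delta)^p}{r-p}\right)^{1/(r-p)}\right\rceil,\qquad\tau=\left(\frac{\delta}{2W}\right)^p,$$
and let $Q$ be the least prime with $Q\ge\log(2w)/\tau$. By Bertrand's postulate, $Q$ has the stated size.

Number the elements of each cell of $P_y$ from $0$ to $w-1$. Let $\pi_{y,i}$ be the polynomial over $\mathbb F_Q$ whose coefficients are the binary digits of the number given to $i$. The polynomials of two elements in the same cell are distinct, so they agree on at most $\log(2w)\le\tau Q$ points.

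The rows of $A$ are indexed by tuples $(y,c,s,a)$, with $c\in P_y$ and $s,a\in\mathbb F_Q$. Such a row has a 1 in column $i$ exactly when $i\in c$ and $\pi_{y,i}(s)=a$. Thus column $i$ has a single 1 for each pair $(y,s)$, and $d=|Y|Q$. The other counts are immediate.

Fix $S$ with $|S|\le k$. The left side of (9) equals $\sum_{i\in S}\mathbb E_y|S\cap c_y(i)|^\sigma$, where $c_y(i)$ is the cell of $P_y$ containing $i$. So some $i$ contributes at most $K$. Place this element last, and repeat the argument on the remaining elements. This orders $S$ in such a way that
$$\mathbb E_y\,\rho_y(i)^\sigma\le K\quad\text{for every }i\in S,\tag{10}$$
where $\rho_y(i)\in\{1,2,\dots\}$ is the position of $i$ in the ordered set $S\cap c_y(i)$.

We divide the 1's in the columns of $S$ into three types. The 1 in column $i$ corresponding to $(y,s)$ is

- *heavy* if $\rho_y(i)>W$;
- *clashing* if it is not heavy and an earlier element of $S$ has a 1 in the same row;
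- *good* otherwise.

Let $R_i$ be the set of rows containing the good 1's of column $i$. These sets are disjoint, because of two 1's in a row, the later one cannot be good. Let $H$ and $J$ be the matrices of heavy and clashing 1's. For $z$ supported on $S$,
$$Az-\sum_{i\in S}z_i1_{R_i}=Hz+Jz.$$

We first bound $Hz$. The positions within a cell $c\in P_y$ are distinct integers, so
$$\Big(\sum_{i\in S\cap c,\ \rho_y(i)>W}|z_i|\Big)^p\le\frac{W^{-(r-p)}}{r-p}\sum_{i\in S\cap c}\rho_y(i)^\sigma|z_i|^p.\tag{11}$$
For $p=1$, this holds term by term. For $p>1$, it follows from Hölder's inequality and
$$\Big(\sum_{j>W}j^{-\sigma/(p-1)}\Big)^{p-1}\le\Big(\frac{p-1}{r-p}\Big)^{p-1}W^{-(r-p)}\le\frac{W^{-(r-p)}}{r-p}.$$
For fixed $(y,c,s)$, the rows $(y,c,s,a)$ together contribute at most the left side of (11) to $\|Hz\|_p^p$. Summing over $(y,c,s)$ and using (10) gives
$$\|Hz\|_p^p\le\frac{KW^{-(r-p)}}{r-p}\,d\|z\|_p^p\le(\delta/2)^pd\|z\|_p^p.$$

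Finally, each row of $J$ has at most $W$ ones. Each column of $J$ has at most $W\tau Q$ ones for each $y$, and so at most $W\tau d$ in all. Hölder's inequality in each row gives
$$\|Jz\|_p^p\le W^{p-1}\cdot W\tau d\,\|z\|_p^p=(\delta/2)^pd\|z\|_p^p.$$
Hence $\|Hz+Jz\|_p\le\delta d^{1/p}\|z\|_p$. □

We can now assemble the matrix.

*Proof of Theorem 1.* Decreasing $\varepsilon$ only strengthens the statement, so assume that $\varepsilon\le2-p$. Put $r=p+\varepsilon/2$ and $\gamma=\varepsilon^2/36$. Then $1<r<2$ and $\gamma<\sigma$. Take $b,n_0,\beta$ from Lemma 3. Choose $0<\delta\le1/16$ with $(1+\delta)/(1-2\delta)\le D$.

Let $n'$ be the least power of four that is at least $n_0n$. Let $w=b^j$, with $j\ge0$, be the largest power of $b$ that is at most $n/k$. Then
$$n_0k\le n'/w\le4n_0bk.$$
We may therefore compose $j$ families from Lemma 3, on sets of sizes $n',n'/b,\dots,n'/b^{j-1}$. (If $j=0$, we use the partition into singletons.) The result is a family on $[n']$ with cell size $w$ and with $|Y|\le w^{\sigma+\gamma}$. By (3), it is $(w^{-\sigma+\gamma},\beta')$-smoothing for the constant $\beta'=\beta/(1-b^{-\sigma+\gamma})$.

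A set $S$ with $|S|\le k$ has density $\rho=|S|/n'\le1/w$. By (2),
$$\mathbb E_y\sum_{c\in P_y}|S\cap c|^r\le w^\sigma n'\big(w^{-\sigma+\gamma}\rho+\beta'\rho^r\big)\le(w^\gamma+\beta')|S|.$$
So Lemma 4 applies with $K=w^\gamma+\beta'$. Since $p/(r-p)\le4/\varepsilon$, it gives $Q=O(w^{4\gamma/\varepsilon}\log(2w))$. Using $\gamma+8\gamma/\varepsilon\le\varepsilon/4$, we obtain
$$|Y|Q^2=O\big(w^{\sigma+\varepsilon/4}\log^2(2w)\big)=O\big((n/k)^{p-1+\varepsilon}\big).$$
This bounds $d=|Y|Q$. Because $n'/w=O(k)$, it also gives the required bound on $m$.

Keep any $n$ of the $n'$ columns. The resulting matrix is $(k,\delta)$-isolating, so it satisfies $(k,D)$-$RIP_p$ by (1). Every object used has size polynomial in $n$ and is computed in polynomial time. □

## 3 No Matrix Does Much Better When $k\ge\sqrt n$

The next theorem applies to all real matrices. Its proof follows the comparison of norms used in [AGR15] to obtain the $k^p$ bound. The term involving $n$ comes from applying Hölder's inequality to the largest entries of the rows.

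**Theorem 2.** *Let $1<p<2$ and $1\le k\le n$. If a real $m\times n$ matrix $A$ satisfies $(k,D)$-$RIP_p$, then*
$$m\ge\min\left\{\frac{k^p}{(2D^2)^{p/(2-p)}},\ \frac{k(n/k)^{p-1}}{(2D^2)^p}\right\}.$$
*If each column has at most $d$ nonzero entries, then also*
$$d\ge(2D^2)^{-p/(2-p)}\min\left\{k^{p-1},\ (n/m)^{(p-1)/(2-p)}\right\}.$$

*Proof.* Rescale $A$ so that $\|x\|_p\le\|Ax\|_p\le D\|x\|_p$ for all $k$-sparse $x$. Put $p'=p/(p-1)$ and $V=\frac1n\sum_{i,j}A_{ij}^2$. We estimate $V$ from both sides.

Let $S$ consist of the $k$ columns with the smallest L2 norms. Let $x$ have independent uniform signs on $S$ and zeros elsewhere. Jensen's inequality, used twice, gives
$$k\le\mathbb E\|Ax\|_p^p\le\sum_{i=1}^m\Big(\sum_{j\in S}A_{ij}^2\Big)^{p/2}\le m^{1-p/2}(kV)^{p/2}.$$
Thus $V\ge(m/k)^{-(2-p)/p}$. If each column has at most $d$ nonzero entries, then $V\ge d^{-(2-p)/p}$ as well, because each column has Lp norm at least 1.

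For the upper estimate, call the $k$ entries of largest absolute value in each row *large*. Every $k$-sparse $x$ satisfies $|(Ax)_i|\le D\|x\|_p$. By duality, the large entries of a row have $p'$-norm at most $D$. All other entries therefore have absolute value at most $Dk^{-1/p'}$. Testing the standard basis vectors also gives $\sum_{i,j}|A_{ij}|^p\le nD^p$.

By Hölder's inequality, the squares of the large entries sum to at most $Dn^{1/p}\cdot Dm^{1/p'}$. The squares of the other entries sum to at most $nD^p(Dk^{-1/p'})^{2-p}$. Hence
$$V\le2D^2\max\left\{k^{-(2-p)/p'},\ (m/n)^{1/p'}\right\}.$$

Comparing the estimates shows that both $d$ and $m/k$ are at least
$$(2D^2)^{-p/(2-p)}\min\left\{k^{p-1},\ (n/m)^{(p-1)/(2-p)}\right\}.$$
This is the bound on $d$. Solving for $m$ in each of the two cases gives the bound on $m$. □

## 4 The Matrices Allow Fast Recovery

A matrix satisfying $RIP_p$ with small distortion allows stable recovery in polynomial time [AGR15]. For our matrices, a median iteration is enough. It is a variant of the one introduced for $p=1$ in [BIR08].

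Write $x_{(k)}$ for the vector that keeps the $k$ entries of $x$ of largest absolute value and sets the others to zero. For $v\in\mathbb R^m$, let $\mathrm{med}(v)_i$ be a median of the entries of $v$ on the support of column $i$.

**Theorem 3.** *Let $1\le p<2$ and $6k\le n$. Let $A$ be the matrix of Theorem 1 for sparsity $6k$, with $d$ ones in each column. Suppose that we observe $u=d^{-1/p}Ax+e$, where $x$ and $e$ are arbitrary. Define $x^0=0$ and*
$$x^{t+1}=\Big(x^t+\mathrm{med}\big(d^{1/p}u-Ax^t\big)\Big)_{(2k)}.$$
*Each step takes $O(nd)$ arithmetic operations and comparisons, and*
$$\|x^t-x\|_p\le2^{-t}\|x\|_p+18\,\frac{\|x-x_{(k)}\|_1}{k^{1-1/p}}+16\|e\|_p.$$

*Proof.* The matrix has $nd$ ones, and medians and largest entries can be selected in linear time. This gives the running time.

Put $x^*=x_{(2k)}$ and $E=k^{1/p-1}\|x-x_{(k)}\|_1$. Split the entries of $x$, in decreasing order of absolute value, into blocks of $k$. The Lp norm of each block after the first is at most $k^{1/p-1}$ times the L1 norm of the preceding block. So the Lp norms of the blocks of $x-x^*$ sum to at most $E$. By (1), we can write
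$$u=d^{-1/p}Ax^*+e',\qquad\|e'\|_p\le\|e\|_p+\tfrac{17}{16}E.$$

Fix $t$, and put $z=x^*-x^t$ and $v=d^{1/p}u-Ax^t$. Let $S$ be the union of the supports of $x^*$, $x^t$ and $x^{t+1}$. Since $|S|\le6k$, Definition 2 gives
$$v=\sum_{i\in S}z_i1_{R_i}+\xi,\qquad\|\xi\|_p\le d^{1/p}\big(\|z\|_p/16+\|e'\|_p\big).$$

Let $i\in S$. At least $d/2$ entries of $v$ on the support of column $i$ are at least as far from $z_i$ as $\mathrm{med}(v)_i$ is. At least $d/4$ of these lie in $R_i$. Hence
$$|\mathrm{med}(v)_i-z_i|^p\le\frac4d\sum_{j\in R_i}|\xi_j|^p.$$
Put $g=x^t+\mathrm{med}(v)$, and let a subscript $S$ denote restriction to $S$. Because the sets $R_i$ are disjoint,
$$\|(g-x^*)_S\|_p\le\|z\|_p/4+4\|e'\|_p.$$

The vector $x^{t+1}$ is a best $2k$-sparse approximation of $g$, and both $x^{t+1}$ and $x^*$ vanish outside $S$. So $\|(g-x^{t+1})_S\|_p\le\|(g-x^*)_S\|_p$, and therefore
$$\|x^{t+1}-x^*\|_p\le\tfrac12\|x^t-x^*\|_p+8\|e'\|_p.$$
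By induction, $\|x^t-x^*\|_p\le2^{-t}\|x\|_p+16\|e'\|_p$. Adding $\|x-x^*\|_p\le E$ finishes the proof. □

## 4 Conclusion

For fixed $1<p<2$ and $k\ge\sqrt n$, we have $k(n/k)^{p-1}\le k^p$. In this range, Theorems 1 and 2 place the least possible number of rows between constant multiples of $k(n/k)^{p-1}$ and $k(n/k)^{p-1+\varepsilon}$, and the upper bound is attained by explicit $0,1$-matrices.

In particular, fix $0<\varepsilon<2-p$ and a compression ratio $0<a<1$, and let $n$ grow. With at most $an$ rows, and boundedly many 1's in each row and column, our matrices reach sparsity $\Omega(a^{1/(2-p-\varepsilon)}n)$. No real matrix exceeds $O(a^{1/(2-p)}n)$. The bound proved for random matrices in [GMM22] has the larger exponent $2p/(2-p)$.

The restriction $p<2$ cannot be relaxed to $p\le2$: by [Cha08], a $0,1$-matrix satisfying $RIP_2$ at linear sparsity has at least $n/D^2$ rows for large $n$. We make no claim about matrices with other entries at $p=2$. Also, Theorem 1 remains valid when $k$ is much smaller than $\sqrt n$, but there it uses more rows than the random matrices of [AGR15].
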